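# SECOND-ORDER OPTIMALITY CONDITIONS WITHOUT STRONG STATIONARITY FOR OPTIMAL CONTROL OF ELASTOPLASTICITY WITH HARDENING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boundary control of von Mises elastoplasticity with linear kinematic hardening, in the static case and with finitely many load steps. We prove a second-order sufficient condition in which the multiplier may depend on the direction and on a subset of the biactive set. The multipliers must satisfy an integrability condition, but neither strong stationarity nor extra regularity of the state is required. The sufficient conditions of Betz and Meyer are special cases. Under a two-sided integrability condition, the new condition is also necessary and determines the exact constant of quadratic growth. The proof rests on a second-order expansion of min–max type. If the linearized elasticity operators satisfy $W^{1,s}$-estimates for some $s>3$ and the displacement derivative of the objective lies in $W^{-1,s}$, this expansion holds for arbitrary active sets. Examples show that strong stationarity can fail at minimizers covered by the new condition, and that the integrability exponent is sharp in three dimensions.

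**Mathematics Subject Classification.** 49K20, 49J40, 74C05, 90C33.

**Keywords and phrases.** Second-order conditions, optimal control of variational inequalities, Bouligand stationarity, quadratic growth.

## 1. INTRODUCTION

This paper derives sufficient and necessary conditions for quadratic growth in the optimal control of elastoplasticity with linear kinematic hardening. We treat the static model and the incremental model with finitely many load steps. Both are stated at the end of this section.

These are mathematical programs with equilibrium constraints in function space. Their nonsmoothness is located on the *biactive set*, where the stress lies on the yield surface and the plastic multiplier vanishes. This set can have positive measure. For instance, if the load is held fixed from one step to the next, the whole plastic zone becomes biactive. First-order conditions for the static problem are due to Herzog, Meyer and Wachsmuth [10, 11]. Betz and Meyer [3, Thms. 4.6 and 4.12] proved second-order sufficient conditions. Besides coercivity of the Hessian of the Lagrangian, they assume

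1. strong stationarity;
2. sign conditions for the multipliers on sets larger than the biactive set;
3. higher integrability of the back stress and of the multipliers.

They identify these assumptions as a gap to the known necessary conditions [3, Rem. 4.8].

The sufficient conditions for the obstacle problem by Kunisch and Wachsmuth [12] and by Christof and Wachsmuth [4] also start from strong stationarity. In [4] the multipliers may be negative up to a multiple of the complementary primal quantity, and Definition 4.4 below contains an integral version of that idea. Clason, Nhu and Rösch [5] obtained no-gap conditions for a nonsmooth quasilinear equation whose solution map is continuously differentiable. In finite dimensions, multipliers depending on a branch or a direction are well established [2, 6, 14]. Harder and Wachsmuth [8] use sign conditions indexed by subsets of the biactive set for first-order conditions in Lebesgue spaces. We carry these ideas over to second order. The difficulty is that there are infinitely many branches, and all remainders must be controlled uniformly over them.

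Our main result is Theorem 4.8. It gives a sufficient condition without strong stationarity and without any assumption on the back stress. The remaining parts of items 2 and 3 are replaced by one integrability condition with exponent $p/(p-2)$, where the state is Lipschitz continuous in $L^p$. Under a two-sided version of this condition the criterion is also necessary. The two-sided version is restrictive near an elastic–plastic interface. Theorem 4.7 covers such interfaces by a less explicit min–max formula. That formula characterizes quadratic growth for arbitrary active sets, provided Assumption (R) of Section 4 holds. This assumption includes $W^{1,s}$-estimates with $s>3$, which we verify only for smooth geometry and coefficients and large hardening.

Section 2 collects estimates for the state system. Section 3 proves Bouligand differentiability at every control, which removes [3, Ass. 3.3(ii)]. Section 4 contains the optimality conditions, and Section 5 two examples.

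### Notation

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices, with scalar product "$:$" and norm $|\cdot|$. The subspace of trace-free matrices is $\mathbb S_D$, and $\sigma^D$ is the deviator of $\sigma$. We write $W^{1,s}_D$ for the vector fields in $W^{1,s}(\Omega;\mathbb R^d)$ that vanish on $\Gamma_D$, and $W_D^{-1,s}$ for the dual of $W_D^{1,s'}$. For $m\ge1$ load steps we set

$$
\begin{gathered}
X=\Omega\times\{1,\dots,m\},\qquad V=W_D^{1,2},\qquad U_0=L^2(\Gamma_N;\mathbb R^d),\qquad Z_0=L^2(\Omega;\mathbb S_D),\\
U=U_0^m,\qquad Z=Z_0^m=L^2(X;\mathbb S_D).
\end{gathered}
$$

All $L^2$ scalar products are written $(\cdot,\cdot)$. The norm of $L^s$ is $\|\cdot\|_s$ and that of $U$ is $\|\cdot\|$. We put $t^\pm=\max(\pm t,0)$. All sets are measurable, pointwise relations hold almost everywhere, and $c>0$ is a generic constant.

### Statement of the optimal control problem

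Given loads $g=(g_1,\dots,g_m)\in U$, the displacements $u_k\in V$, stresses $\sigma_k$, back stresses $\chi_k$ and plastic multipliers $\lambda_k$ satisfy

$$
\begin{gathered}
\mathbb C^{-1}\sigma_k-\varepsilon(u_k)+\sum_{i\le k}\lambda_iz_i=0,\qquad
\mathbb H^{-1}\chi_k+\sum_{i\le k}\lambda_iz_i=0,\qquad z_k=\sigma_k^D+\chi_k^D,\\
(\sigma_k,\varepsilon(v))=(g_k,v)\quad\forall v\in V,\qquad
0\le\lambda_k\ \perp\ \phi_k:=\tfrac12\big(|z_k|^2-\sigma_0^2\big)\le0
\end{gathered}
\tag{1.1}
$$

for $k=1,\dots,m$. Here $\varepsilon$ is the symmetric gradient, and $\sigma_k,\chi_k,\lambda_k$ are square integrable. This is the implicit Euler discretization of quasi-static plasticity, cf. [17]. For $m=1$ it is the static system [3, (2.1)]. We consider

$$
\text{Minimize } j(g):=J(u(g),g)\ \text{ over } g\in U. \tag{P}
$$

The *growth modulus* at a control $\bar g$ is

$$
\alpha^*:=\liminf_{h\to0}\frac{2\,\big(j(\bar g+h)-j(\bar g)\big)}{\|h\|^2}\in[-\infty,\infty].
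$$

Thus $\bar g$ is a local minimizer with quadratic growth if and only if $\alpha^*>0$.

### Standing assumption

**Assumption 1.1.**

1. $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain. Its boundary is the disjoint union of a closed part $\Gamma_D$ of positive measure and a relatively open part $\Gamma_N$. The set $\Omega\cup\Gamma_N$ is regular in the sense of Gröger [7].
2. $\sigma_0>0$ is constant, and $\mathbb C^{-1},\mathbb H^{-1}\in L^\infty(\Omega;\mathcal L(\mathbb S))$ are symmetric and uniformly coercive.
3. $J:V^m\times U\to\mathbb R$ is twice continuously Fréchet differentiable.

## 2. KNOWN AND PRELIMINARY RESULTS

We first eliminate the linear part of (1.1). For $(g,q)\in U_0\times Z_0$ define $u\in V$, $\sigma$ and $z$ by

$$
\sigma=\mathbb C(\varepsilon(u)-q),\qquad(\sigma,\varepsilon(v))=(g,v)\quad\forall v\in V,\qquad z=(\sigma-\mathbb Hq)^D. \tag{2.1}
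$$

Write $u=\mathcal E_0g+\mathcal R_0q$ and $z=\mathcal G_0g-\mathcal M_0q$. These four linear operators are bounded. Since the trace is compact, so are $\mathcal E_0$ and $\mathcal G_0$. If $\sigma,\tilde\sigma$ belong to the data $(0,q),(0,\tilde q)$, then

$$
(\mathcal M_0q,\tilde q)=(\mathbb Hq,\tilde q)+(\mathbb C^{-1}\sigma,\tilde\sigma).
$$

Hence $\mathcal M_0$ is symmetric and coercive.

Let $\mathcal E,\mathcal G$ act componentwise as $\mathcal E_0,\mathcal G_0$, and put $(\mathcal Rq)_k=\mathcal R_0\sum_{i\le k}q_i$ and $(\mathcal Mq)_k=\mathcal M_0\sum_{i\le k}q_i$. The operator $\mathcal M$ is coercive on $Z$, because

$$
2(\mathcal Mq,q)=\Big(\mathcal M_0\sum_kq_k,\sum_kq_k\Big)+\sum_k(\mathcal M_0q_k,q_k).
$$

System (1.1) now reads

$$
z+\mathcal Mq=\mathcal Gg,\qquad u=\mathcal Eg+\mathcal Rq,\qquad q=\lambda z,\qquad0\le\lambda\perp\phi\le0\ \text{ in }X. \tag{2.2}
$$

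The pointwise relations say that $q$ lies in the normal cone at $z$ to the ball $K=\{z\in\mathbb S_D:|z|\le\sigma_0\}$, and that $\lambda=|q|/\sigma_0$.

**Lemma 2.1.** *Let $\mathcal N\in\{\mathcal M,\mathcal M^*\}$ and $f\in Z$. Let $\psi:X\times\mathbb S_D\to[0,\infty]$ be a convex normal integrand with $\psi(\cdot,0)=0$. Then exactly one pair $(z,q)\in Z^2$ satisfies $z+\mathcal Nq=f$ and $q\in\partial\psi(\cdot,z)$.*

*Proof.* The functional $\Psi(z)=\int_X\psi(x,z)\,dx$ is proper, convex and lower semicontinuous, and its subdifferential acts pointwise [13]. Since $\mathcal N^{-1}$ is bounded and coercive, the variational inequality $\mathcal N^{-1}(f-z)\in\partial\Psi(z)$ has a unique solution. ∎

Taking the indicator function of $K$ shows that (2.2) is uniquely solvable.

**Definition 2.2.** An exponent $s\in[2,\infty)$ is *regular* if there is a constant $c$ with the following property. For every measurable symmetric $\mathbb P:\Omega\to\mathcal L(\mathbb S)$ with $0\le\mathbb P\le\mathbb H^{-1}$ and every $f\in L^s(\Omega;\mathbb S)$, the solution $u\in V$ of

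$$
(\mathbb A\varepsilon(u),\varepsilon(v))=(f,\varepsilon(v))\quad\forall v\in V,\qquad\mathbb A:=(\mathbb C^{-1}+\mathbb P)^{-1}, \tag{2.3}
$$

satisfies $\|\varepsilon(u)\|_s\le c\|f\|_s$.

By interpolation, the regular exponents form an interval containing $2$. The perturbation argument of [7] shows that it contains some $s>2$. Indeed, by [9, Thm. 1.1] the $L^2$-orthogonal projection $\Pi$ onto $\varepsilon(V)$ is bounded in $L^{s_0}$ for some $s_0>2$. By the Riesz–Thorin theorem, its norm in $L^s$ tends to $1$ as $s\searrow2$. Let $0<b_0\le\mathbb A\le b_1$ be uniform bounds. Then $\varepsilon(u)$ is the fixed point of $e\mapsto\Pi(e-b_1^{-1}(\mathbb Ae-f))$, and this map is a contraction in $L^2$ and in $L^s$ for $s$ near $2$.

Similarly, a Neumann series shows that $s$ is regular if the estimate holds for $\mathbb P=0$ and $\|\mathbb H^{-1}\|_\infty$ is small enough.

**Lemma 2.3.** *Let $s$ be regular, $\mathcal N\in\{\mathcal M,\mathcal M^*\}$ and $f\in L^s(X;\mathbb S_D)$. If $z,q\in Z$ satisfy $z+\mathcal Nq=f$ and $z:q\ge0$, then $\|z\|_s+\|q\|_s\le c\|f\|_s$.*

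*Proof.* Let first $m=1$, and let $u,\sigma$ solve (2.1) with data $(0,q)$. Then $z=f+(\sigma-\mathbb Hq)^D$, so $q:(\sigma+f)\ge\mathbb Hq:q$. Put

$$
\mathbb Pe=\frac{q:e}{q:(\sigma+f)}\,q\quad\text{where }q\ne0,\qquad\mathbb P=0\quad\text{elsewhere}.
$$

The Cauchy–Schwarz inequality gives $0\le\mathbb P\le\mathbb H^{-1}$. Moreover $q=\mathbb P(\sigma+f)$, hence $\sigma=\mathbb A(\varepsilon(u)-\mathbb Pf)$. Thus $u$ solves (2.3) with datum $\mathbb A\mathbb Pf$. This bounds $\varepsilon(u)$, $\sigma$, $q$, $z$ and $\mathcal M_0q$ in $L^s$.

For general $m$, the operator $\mathcal N$ is block triangular and all its nonzero blocks equal $\mathcal M_0$. The claim follows by forward or backward induction over the load steps. ∎

By Korn's inequality and the Hahn–Banach theorem, every element of $W_D^{-1,s}$ has the form $(f,\varepsilon(\cdot))$ with $f\in L^s$ and controlled norm. Moreover, $U_0$ embeds into $W_D^{-1,s}$ for $2\le s\le2d/(d-1)$. We may therefore apply Lemma 2.3 to the difference of two states. It gives

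$$
\|z(g)-z(\tilde g)\|_p+\|q(g)-q(\tilde g)\|_p\le c\|g-\tilde g\|\qquad\forall g,\tilde g\in U \tag{2.4}
$$

for every regular $p\le2d/(d-1)$. **From now on we fix any $p\in(2,\infty)$ for which (2.4) holds, and set**

$$
r=\frac{p}{p-2}.
$$

For $m=1$, the exponent $p$ of [3, (4.1)] is one possible choice, by [3, Thm. 2.4].

## 3. BOULIGAND DIFFERENTIABILITY

Fix an arbitrary control $\bar g$ and mark its state by bars. Set

$$
\mathcal A=\{\bar\lambda>0\},\qquad\mathcal B=\{\bar\lambda=\bar\phi=0\},\qquad\mathcal I=\{\bar\phi<0\},\qquad\varrho=\bar\lambda-\bar\phi .
$$

The function $\varrho\ge0$ vanishes exactly on the biactive set $\mathcal B$. The next lemma provides both the linearized state and the multipliers.

**Lemma 3.1.** *Let $\mathcal N\in\{\mathcal M,\mathcal M^*\}$ and $f\in Z$. Let $C(x)\in\{\{0\},\mathbb R_+,\mathbb R_-,\mathbb R\}$ depend measurably on $x$, with $C(x)=\mathbb R$ where $|\bar z|<\sigma_0/2$. Denote the polar cone by $C^\circ$. Then exactly one triple $(y,\xi,\theta)\in Z\times Z\times L^2(X)$ satisfies*

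$$
y+\mathcal N\xi=f,\qquad\xi=\bar\lambda y+\theta\bar z,\qquad\bar z:y\in C,\qquad\theta\in C^\circ,\qquad\theta\,(\bar z:y)=0 .
$$

*Moreover, $\xi:y\ge0$ and $|\theta|\le2|\xi|/\sigma_0$.*

*Proof.* Apply Lemma 2.1 with $\psi(x,y)=\frac12\bar\lambda|y|^2$ if $\bar z:y\in C(x)$, and $\psi(x,y)=\infty$ otherwise. The pointwise relations express $\xi\in\partial\psi(\cdot,y)$, and they give $\xi:y=\bar\lambda|y|^2$. Where $\theta\neq0$, we have $\bar z:y=0$ and $|\bar z|\ge\sigma_0/2$, so $\theta=\bar z:\xi/|\bar z|^2$. ∎

In particular, for each $h\in U$ the linearized system

$$
\begin{gathered}
z'+\mathcal Mq'=\mathcal Gh,\qquad u'=\mathcal Eh+\mathcal Rq',\qquad q'=\bar\lambda z'+\lambda'\bar z,\qquad\phi'=\bar z:z',\\
\phi'=0\ \text{ in }\mathcal A,\qquad0\le\lambda'\perp\phi'\le0\ \text{ in }\mathcal B,\qquad\lambda'=0\ \text{ in }\mathcal I
\end{gathered}
\tag{3.1}
$$

has a unique solution. We give it the subscript $h$; it is positively homogeneous in $h$. For $m=1$ this is the system found in [11]. Note that $\lambda'\phi'=0$ and $\sigma_0^2\lambda'=\bar z:q'$ in all of $X$.

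We write $\delta u_h=u(\bar g+h)-\bar u$, and similarly for the other quantities. We also abbreviate

$$
\delta\zeta_h=\big(\delta\lambda_h,\,(1+\bar\lambda)\delta z_h\big),\qquad\zeta_h'=\big(\lambda_h',\,(1+\bar\lambda)z_h'\big).
$$

**Theorem 3.2.** *There hold $\|\delta\zeta_h\|_p\le c\|h\|$ and $\|\zeta'_h-\zeta'_{\tilde h}\|_p\le c\|h-\tilde h\|$. The map $h\mapsto(u_h',\zeta_h')$ takes weakly convergent sequences to strongly convergent sequences in $V^m\times L^2$. For every $\beta\in[1,p)$,*

$$
\|\delta u_h-u_h'\|_{V^m}+\|\delta\zeta_h-\zeta_h'\|_\beta+\|\delta\phi_h-\phi'_h\|_2=o(\|h\|). \tag{3.2}
$$

*Proof.* We have $\sigma_0|\delta\lambda|\le|\delta q|$ and $\bar\lambda\,\delta z=\delta q-\delta\lambda\,z$ with $|z|\le\sigma_0$. Hence $|\delta\zeta|\le c(|\delta z|+|\delta q|)$, and (2.4) gives the first bound. In the same way,

$$
|\zeta_h'-\zeta'_{\tilde h}|\le c\big(|z_h'-z'_{\tilde h}|+|q_h'-q'_{\tilde h}|\big). \tag{3.3}
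$$

The pointwise relation between $z'$ and $q'$ is monotone. Thus Lemma 2.3 bounds the $L^2$ norm of the right-hand side by $c\|\mathcal G(h-\tilde h)\|_2$. Compactness of $\mathcal G$ and $\mathcal E$ yields the asserted continuity.

Now let $t_n\searrow0$ and $h_n\rightharpoonup h$, and let $(z_n,q_n)$ belong to the control $\bar g+t_nh_n$. Put $\bar\pi=\bar z+\bar q$ and $\pi'=z_h'+q_h'$. Then $\bar z=\operatorname{Proj}_K\bar\pi$, and the directional derivative of the projection at $\bar\pi$ in direction $e$ equals

$$
e\ \text{ in }\mathcal I,\qquad e-\frac{(\bar z:e)^+}{\sigma_0^2}\bar z\ \text{ in }\mathcal B,\qquad\frac1{1+\bar\lambda}\Big(e-\frac{\bar z:e}{\sigma_0^2}\bar z\Big)\ \text{ in }\mathcal A .
$$

By (3.1), its value at $e=\pi'$ is $z_h'$. Define

$$
\hat z_n=\operatorname{Proj}_K(\bar\pi+t_n\pi'),\qquad\hat q_n=\bar\pi+t_n\pi'-\hat z_n .
$$

Dominated convergence gives $\hat z_n=\bar z+t_nz_h'+o(t_n)$ and $\hat q_n=\bar q+t_nq_h'+o(t_n)$ in $Z$. Consequently $\hat z_n+\mathcal M\hat q_n=\mathcal G(\bar g+t_nh)+o(t_n)$. Since $\hat q_n$ is normal to $K$ at $\hat z_n$, Lemma 2.3 implies

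$$
\|z_n-\hat z_n\|_2+\|q_n-\hat q_n\|_2\le ct_n\|\mathcal G(h_n-h)\|_2+o(t_n)=o(t_n).
$$

The difference quotients of $z$, $q$ and $u$ therefore converge to $z_h'$, $q_h'$ and $u_h'$ in $Z$, $Z$ and $V^m$. The directional derivative of $|\cdot|/\sigma_0$ at $\bar q$ in direction $q_h'$ is $\lambda_h'$. Hence $\delta\zeta_{t_nh_n}/t_n\to\zeta_h'$ in measure.

Applying this to constant sequences $h_n$, we obtain the second bound from (2.4), Fatou's lemma and (3.3).

For (3.2), take $t_n\searrow0$ and $\|h_n\|=1$. After passing to a subsequence, $h_n\rightharpoonup h$. Then $\delta u_{t_nh_n}/t_n-u'_{h_n}\to0$ in $V^m$. Also, $\delta\zeta_{t_nh_n}/t_n-\zeta'_{h_n}$ tends to zero in measure and is bounded in $L^p$, so it tends to zero in $L^\beta$. Finally, $\delta\phi=\bar z:\delta z+\frac12|\delta z|^2$, and $|\delta z|\le2\sigma_0$ gives $\int_X|\delta z_h|^4\le c\|h\|^{\min(p,4)}=o(\|h\|^2)$. ∎

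From here on, derivatives of $J$ are evaluated at $(\bar u,\bar g)$. By Theorem 3.2,

$$
j(\bar g+h)=j(\bar g)+j'(\bar g;h)+o(\|h\|),\qquad j'(\bar g;h)=J'(u_h',h),
$$

and $j'(\bar g;\cdot)$ is weakly sequentially continuous. We call $\bar g$ *B-stationary* if $j'(\bar g;\cdot)\ge0$, and a direction $h$ *critical* if $j'(\bar g;h)=0$.

## 4. SECOND-ORDER OPTIMALITY CONDITIONS

We present two results.

1. Theorem 4.7 expands $j$ to second order by means of multipliers attached to the possible plastic zones.
2. Theorem 4.8 is a second-order condition on nearly critical directions. Its corollaries recover the conditions of [3] and give an explicit criterion at B-stationary points.

We begin with the multipliers.

**Definition 4.1.** A pair $\omega=(y,\theta)\in Z\times L^2(X)$ is an *adjoint pair* if

$$
\xi:=\bar\lambda y+\theta\bar z\in Z\qquad\text{and}\qquad y+\mathcal M^*\xi=\mathcal R^*\partial_uJ. \tag{4.1}
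$$

We associate with it $\mu=\bar z:y$ and $a_\omega=\partial_gJ+\mathcal E^*\partial_uJ+\mathcal G^*\xi\in U$.

Directly from the definition,

$$
J'(\mathcal Eh+\mathcal Rq,h)=(a_\omega,h)+(y,q)-(\xi,\mathcal Gh-\mathcal Mq)\qquad\forall(h,q)\in U\times Z. \tag{4.2}
$$

Inserting $q=q_h'$ gives

$$
j'(\bar g;h)=(a_\omega,h)+\int_X(\lambda_h'\mu-\phi_h'\theta)\,dx. \tag{4.3}
$$

For $m=1$, testing the adjoint equations [3, (4.8a), (4.8b), (4.8d)] with the solution of (2.1) yields (4.2) with $y=\mathcal D\Upsilon$ and $a_\omega=\tau_Nw+\partial_gJ$. So their solutions are adjoint pairs, and the gradient equation [3, (4.8c)] reads $a_\omega=0$.

**Definition 4.2.** A *switching zone* is a set $N$ with $\mathcal B\subset N\subset\{|\bar z|\ge\sigma_0/2\}$. An *$N$-multiplier* is an adjoint pair with $\mu=0$ in $\mathcal A\setminus N$ and $\theta=0$ in $\mathcal I\setminus N$. For a family $\Lambda$ of $N$-multipliers and $E\subset N$, we put

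$$
\Lambda(E)=\{\omega\in\Lambda:\ \mu\ge0\text{ in }E,\ \ \theta\ge0\text{ in }N\setminus E\}.
$$

The control $\bar g$ is *strongly stationary* if some $\mathcal B$-multiplier satisfies $a_\omega=0$ and $\mu,\theta\ge0$ in $\mathcal B$. Such a multiplier need not exist. The following ones always do.

**Lemma 4.3.** *Let $N$ be a switching zone.*

*(i) For each $F\subset N$ there is exactly one $N$-multiplier $\omega_F$ with $\mu=0$ in $F$ and $\theta=0$ in $N\setminus F$. These* branch multipliers *are bounded in $Z\times L^2(X)$. If $|F_n\triangle F|\to0$, then $\omega_{F_n}\to\omega_F$ in measure.*

*(ii) For all $E,P\subset N$ there is a set $F$ with $E\cap P\subset F\subset E\cup P$ such that $\omega_F$ satisfies*

$$
\mu\ge0\text{ in }E,\qquad\theta\ge0\text{ in }N\setminus E,\qquad\mu\le0\text{ in }P,\qquad\theta\le0\text{ in }N\setminus P. \tag{4.4}
$$

*Proof.* Apply Lemma 3.1 to (4.1) with

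$$
C=\{0\}\ \text{ in }(E\cap P)\cup(\mathcal A\setminus N),\qquad C=\mathbb R_+\ \text{ in }E\setminus P,\qquad C=\mathbb R_-\ \text{ in }P\setminus E,
$$

and $C=\mathbb R$ elsewhere. The solution is an $N$-multiplier that satisfies (4.4) and $\mu\theta=0$.

The choice $E=P=F$ gives existence and uniqueness in (i). The bound follows from Lemma 2.3 with $s=2$. For general $E$ and $P$, the solution equals $\omega_F$ with $F=(E\cap P)\cup\{x\in N:\theta\ne0\}$. This proves (ii).

For the continuity, let $(y_n,\theta_n)=\omega_{F_n}$ and $(y,\theta)=\omega_F$. Then

$$
(\xi_n-\xi):(y_n-y)\ge(\theta_n-\theta)(\mu_n-\mu)=-\theta_n\mu-\theta\mu_n ,
$$

and the right-hand side vanishes outside $F_n\triangle F$. By (4.1) and coercivity,

$$
\|\xi_n-\xi\|_2^2\le c\big(\|\mu\|_{L^2(F_n\triangle F)}+\|\theta\|_{L^2(F_n\triangle F)}\big)\to0 .
$$

Hence $y_n\to y$ in $Z$ and $\theta_n\bar z\to\theta\bar z$ in measure. Since $\theta_n=\theta=0$ where $|\bar z|<\sigma_0/2$, the claim follows. ∎

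**Definition 4.4.** A family $\Lambda$ of $N$-multipliers is *admissible* if the functions $\kappa_\omega^r$, $\omega\in\Lambda$, are uniformly integrable, where

$$
\kappa_\omega=\frac{|y|}{1+\bar\lambda}+\frac{|\theta|}{(1+\bar\lambda)^2}+\mathbb 1_{X\setminus N}\frac{(\mu+\theta)^-}{\varrho}.
$$

It is *fully admissible* if the same holds with $|\mu+\theta|$ in place of $(\mu+\theta)^-$.

For a single multiplier, admissibility means $\kappa_\omega\in L^r(X)$. Full admissibility can be verified under the following assumption, which is used only where stated.

**Assumption (R).** There is a regular exponent $s>3$ such that $\partial_uJ\in(W_D^{-1,s})^m$. In this case we choose $p=r=3$.

**Lemma 4.5.** *Suppose (R). If $1/\varrho\in L^{3s/(s-3)}(X\setminus N)$, then the branch multipliers for $N$ are fully admissible. This is always the case for $N=\{|\bar z|\ge\sigma_0/2\}$.*

*Proof.* For $\ell\in V'$ we have $\mathcal R_0^*\ell=(\mathbb C\varepsilon(w))^D$, where $w$ is the purely elastic displacement under the load $\ell$. Hence $\mathcal R^*\partial_uJ\in L^s$. By Lemmas 2.3 and 3.1, the quantities $y,\xi,\theta,\mu$ of all branch multipliers are uniformly bounded in $L^s$. Hölder's inequality gives the first claim. Where $|\bar z|<\sigma_0/2$, we have $\varrho\ge3\sigma_0^2/8$. ∎

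For an adjoint pair $\omega$ with $\kappa_\omega\in L^r$ define

$$
\begin{aligned}
Q_\omega(h)&=J''(u_h',h)^2+\int_X\big(2\lambda_h'\,z_h':y+\theta|z_h'|^2\big)\,dx,\\
T_\omega(h)&=\int_X(\bar\phi\theta-\bar\lambda\mu)\,dx+(a_\omega,h)+\tfrac12Q_\omega(h).
\end{aligned}
$$

For $m=1$, $Q_\omega(h)$ is the Hessian of the Lagrangian [3, (4.10)] in the linearized direction. The integrand in $Q_\omega(h)$ has the form $b_\omega(\zeta_h')$, where $b_\omega$ is a pointwise quadratic form with

$$
|b_\omega(\zeta)-b_\omega(\tilde\zeta)|\le c\,\kappa_\omega\,|\zeta-\tilde\zeta|\,(|\zeta|+|\tilde\zeta|). \tag{4.5}
$$

Since $1/r+2/p=1$, Theorem 3.2 shows that $Q_\omega$ is Lipschitz continuous on bounded sets, uniformly over any admissible family.

**Lemma 4.6.** *Let $\Lambda$ be an admissible family of $N$-multipliers, and let $\lambda,\phi$ belong to the control $\bar g+h$. Then*

$$
j(\bar g+h)-j(\bar g)\ge T_\omega(h)+\int_N(\lambda\mu-\phi\theta)\,dx-o(\|h\|^2), \tag{4.6}
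$$

*uniformly in $\omega\in\Lambda$. If $\Lambda$ is fully admissible, then (4.6) holds with equality, again uniformly.*

*Proof.* Taylor's theorem and (3.2) give

$$
j(\bar g+h)-j(\bar g)=J'(\delta u,h)+\tfrac12J''(u_h',h)^2+o(\|h\|^2).
$$

*The first-order term.* We use $\delta q=\bar\lambda\,\delta z+\delta\lambda\,(\bar z+\delta z)$ and $\bar z:\delta z=\delta\phi-\frac12|\delta z|^2$. With these, (4.2) for $q=\delta q$ becomes the exact identity

$$
J'(\delta u,h)=(a_\omega,h)+\int_X(\bar\phi\theta-\bar\lambda\mu)\,dx+\int_X(\lambda\mu-\phi\theta)\,dx+\frac12\int_Xb_\omega(\delta\zeta_h)\,dx .
$$

*The quadratic term.* Along any sequence $h\to0$, the functions $\|h\|^{-2}|\delta\zeta_h-\zeta_h'|(|\delta\zeta_h|+|\zeta_h'|)$ are bounded in $L^{p/2}$ and tend to zero in measure. By (4.5) and Lemma A.1, replacing $\delta\zeta_h$ by $\zeta_h'$ causes an error $o(\|h\|^2)$, uniformly in $\omega$.

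*Switching outside $N$.* Complementarity gives $\delta\lambda\,\delta\phi=-\lambda\bar\phi-\bar\lambda\phi\ge0$. In $\mathcal I\setminus N$ this equals $\varrho\lambda$, and $\theta=0$. In $\mathcal A\setminus N$ it equals $-\varrho\phi$, and $\mu=0$. Hence

$$
\lambda\mu-\phi\theta=\frac{\mu+\theta}{\varrho}\,\delta\lambda\,\delta\phi\qquad\text{in }X\setminus N .
$$

Since $|\delta\phi|\le\sigma_0|\delta z|$, the quotient $\delta\lambda\,\delta\phi/\|h\|^2$ is bounded in $L^{p/2}$. It tends to zero in $L^1$ by (3.2) and $\lambda_h'\phi_h'=0$. Lemma A.1 now shows that the integral of $\lambda\mu-\phi\theta$ over $X\setminus N$ is at least $-o(\|h\|^2)$. In the fully admissible case it is $o(\|h\|^2)$. ∎

With the convention $\sup\emptyset=-\infty$, put

$$
\Phi_\Lambda(h)=\inf_{E\subset N}\ \sup_{\omega\in\Lambda(E)}T_\omega(h).
$$

**Theorem 4.7.** *Let $N$ be a switching zone and $\Lambda$ an admissible family of $N$-multipliers. Then $j(\bar g+h)-j(\bar g)\ge\Phi_\Lambda(h)-o(\|h\|^2)$. If $\Lambda$ is fully admissible and contains all branch multipliers, then*

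$$
j(\bar g+h)=j(\bar g)+\Phi_\Lambda(h)+o(\|h\|^2),\qquad\alpha^*=\liminf_{h\to0}\frac{2\Phi_\Lambda(h)}{\|h\|^2}. \tag{4.7}
$$

*In particular, under (R), formula (4.7) holds with $N=\{|\bar z|\ge\sigma_0/2\}$ and $\Lambda=\{\omega_F:F\subset N\}$, with no assumption on $\mathcal A$, $\mathcal B$ or $\mathcal I$.*

Formula (4.7) involves only the linearized state and linear adjoint systems at $\bar g$. It is an analogue of the max–min representation of piecewise affine functions, cf. [15].

*Proof.* Given $h$, let $P=N\cap\{\lambda>0\}$. Then

$$
\int_N(\lambda\mu-\phi\theta)\,dx=\int_P\lambda\mu\,dx+\int_{N\setminus P}|\phi|\,\theta\,dx. \tag{4.8}
$$

This is nonnegative for $\omega\in\Lambda(P)$, so (4.6) gives the lower bound.

For the upper bound let $E\subset N$ be arbitrary. Lemma 4.3(ii) provides a branch multiplier $\omega_F\in\Lambda(E)$ for which (4.8) is nonpositive. The equality case of Lemma 4.6 gives

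$$
j(\bar g+h)-j(\bar g)\le T_{\omega_F}(h)+o(\|h\|^2),
$$

with a remainder independent of $E$. Taking the infimum over $E$ proves (4.7). The last assertion follows from Lemma 4.5. ∎

**For the rest of this section, $N=\mathcal B$.** Then $T_\omega(h)=(a_\omega,h)+\frac12Q_\omega(h)$, and the integrand in (4.3) vanishes outside $\mathcal B$. For $h\in U$ and $E\subset\mathcal B$ define the defect

$$
\Delta(h,E)=j'(\bar g;h)^++\|\lambda_h'\|_{L^2(\mathcal B\setminus E)}+\|\phi_h'\|_{L^2(E)} .
$$

At a B-stationary point, the defect vanishes exactly when $h$ is critical and its linearized state lies in the branch given by $E$. For $\alpha\in\mathbb R$ we consider the following condition.

> **(SSC$_\alpha$)** There are $\epsilon>0$ and an admissible family $\Lambda$ of $\mathcal B$-multipliers with this property. Whenever $\|h\|=1$, $E\subset\mathcal B$ and $\Delta(h,E)\le\epsilon$, some $\omega\in\Lambda(E)$ satisfies
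> $$(a_\omega,h)\ge0\qquad\text{and}\qquad Q_\omega(h)\ge\alpha .$$

**Theorem 4.8.** *Let $\bar g\in U$.*

*(a) If (SSC$_\alpha$) holds, then $\alpha^*\ge\alpha$. In particular, if $\alpha>0$, then for every $\alpha_0<\alpha$ and all $g$ near $\bar g$,*

$$
j(g)\ge j(\bar g)+\frac{\alpha_0}2\|g-\bar g\|^2 .
$$

*(b) Suppose that the branch multipliers for $N=\mathcal B$ are fully admissible. Then (SSC$_\alpha$) holds for every $\alpha<\alpha^*$. One can take for $\Lambda$ the closed convex hull of the branch multipliers, and choose $\omega$ such that in addition $\|a_\omega\|\le c\,\Delta(h,E)$, with $c$ independent of $h$ and $E$.*

*Thus, under the hypothesis of (b), $\alpha^*$ is the supremum of all $\alpha$ for which (SSC$_\alpha$) holds. Quadratic growth is then equivalent to (SSC$_\alpha$) for some $\alpha>0$.*

**Remark 4.9.** Part (a) asks for only one sign at each biactive point, and for a scalar inequality in place of the gradient equation. Part (b) recovers the gradient equation whenever $\Delta(h,E)=0$. By Lemma 4.5, the hypothesis of (b) holds under (R) if $1/\varrho\in L^{3s/(s-3)}(X\setminus\mathcal B)$. This allows biactive sets of positive measure. It does not allow $\varrho$ to decay linearly to zero along a hypersurface. In that case Theorem 4.7 still applies under (R), with a larger switching zone.

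*Proof of Theorem 4.8.* (a) Suppose $\alpha^*<\alpha$. Then there are $\alpha_1<\alpha$, $t_n\searrow0$ and unit vectors $h_n$ with

$$
j(\bar g+t_nh_n)-j(\bar g)\le\frac{\alpha_1}2t_n^2 .
$$

Theorem 3.2 gives $j'(\bar g;h_n)^+\to0$. Let $E_n$ be the part of $\mathcal B$ where the plastic multiplier of $\bar g+t_nh_n$ is positive. Then $\delta\lambda=0$ in $\mathcal B\setminus E_n$ and $\delta\phi=0$ in $E_n$. By (3.2), $\Delta(h_n,E_n)\to0$.

For large $n$, condition (SSC$_\alpha$) supplies $\omega_n\in\Lambda(E_n)$. From (4.6) and (4.8),

$$
j(\bar g+t_nh_n)-j(\bar g)\ge t_n(a_{\omega_n},h_n)+\frac{t_n^2}2Q_{\omega_n}(h_n)-o(t_n^2)\ge\frac\alpha2t_n^2-o(t_n^2).
$$

This is a contradiction.

(b) *The family $\Lambda$.* Let $\Lambda$ be the closed convex hull of the branch multipliers in $Z\times L^2(X)$. It is bounded, hence weakly compact. By (4.1), $\xi$ and $a_\omega$ are continuous affine functions of $y$. The pointwise identities in Definitions 4.1 and 4.2 persist under convex combinations and limits, so $\Lambda$ consists of $\mathcal B$-multipliers.

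The two-sided weight in Definition 4.4 is pointwise convex in $\omega$. By Fatou's lemma, its $L^r$ norm on any set is at most the supremum of the corresponding norms for the branch multipliers. Thus $\Lambda$ is fully admissible.

Each $\Lambda(E)$ is convex, weakly compact and contains $\omega_E$. The map $\omega\mapsto Q_\omega(h)$ is affine, and it is strongly continuous on $\Lambda$ by Vitali's theorem. It is therefore weakly continuous on $\Lambda$.

*A multiplier for each nearby control.* Fix $\alpha<\alpha_1<\alpha_2<\alpha^*$. By (4.7), there is $t_0>0$ with $\Phi_\Lambda(h)>\frac{\alpha_2}2\|h\|^2$ for $0<\|h\|\le2t_0$. By the uniform Lipschitz continuity of $Q_\omega$, there is $\epsilon_1\in(0,1)$ such that

$$
\alpha_2\|\tilde h\|^2-|Q_\omega(\tilde h)-Q_\omega(h)|\ge\alpha_1\qquad\text{if }\|h\|=1,\ \|\tilde h-h\|\le\epsilon_1,\ \omega\in\Lambda .
$$

Now fix a unit vector $h$ and a set $E\subset\mathcal B$. Consider the convex set

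$$
\mathcal C=\{\tilde h/t:\ \|\tilde h-h\|\le\epsilon_1,\ 0<t\le t_0\}.
$$

Apply the bound on $\Phi_\Lambda$ to $t\tilde h$ and divide by $t^2/2$. This gives

$$
\max_{\omega\in\Lambda(E)}\big[2(a_\omega,v)+Q_\omega(h)\big]\ge\alpha_1\qquad\forall v\in\mathcal C .
$$

*One multiplier for all of $\mathcal C$.* The bracket is affine and continuous in $v$, and affine and weakly continuous in $\omega$. By Sion's minimax theorem [16], there is a single $\omega\in\Lambda(E)$ with

$$
2(a_\omega,v)+Q_\omega(h)\ge\alpha_1\qquad\forall v\in\mathcal C. \tag{4.9}
$$

Letting $t\searrow0$ shows that $(a_\omega,\tilde h)\ge0$ whenever $\|\tilde h-h\|\le\epsilon_1$. Hence $(a_\omega,h)\ge\epsilon_1\|a_\omega\|$.

On the other hand, (4.3) and the signs of $\omega$ give

$$
(a_\omega,h)\le j'(\bar g;h)-\int_{\mathcal B\setminus E}\lambda_h'\mu\,dx+\int_E\phi_h'\theta\,dx\le c_1\Delta(h,E),
$$

where $c_1$ depends only on the $L^2$ bound of $\Lambda$. This proves the estimate for $\|a_\omega\|$. Finally, (4.9) with $v=h/t_0$ yields

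$$
Q_\omega(h)\ge\alpha_1-2c_1\Delta(h,E)/t_0 .
$$

So (SSC$_\alpha$) holds with $\epsilon=t_0(\alpha_1-\alpha)/(2c_1)$. ∎

In the following two corollaries, exactly critical directions suffice if the objective is coercive in the control:

$$
\partial_g^2J\,h^2\ge\nu\|h\|^2\qquad\forall h\in U,\quad\text{for some }\nu>0. \tag{4.10}
$$

The compactness argument behind this is standard, cf. [3, 12].

**Lemma 4.10.** *Suppose (4.10). Let $\|h_n\|=1$ and $h_n\rightharpoonup h$, and let $\omega_n,\omega$ belong to an admissible family. If $h=0$, or if $\omega_n\to\omega$ in measure, then*

$$
\liminf_{n\to\infty}Q_{\omega_n}(h_n)\ge Q_\omega(h)+\nu(1-\|h\|^2).
$$

*Proof.* By Theorem 3.2, (4.5) and Lemma A.1, $\int_X|b_{\omega_n}(\zeta'_{h_n})-b_{\omega_n}(\zeta_h')|\to0$. Moreover, $\int_Xb_{\omega_n}(\zeta_h')\to\int_Xb_\omega(\zeta_h')$. This is trivial if $h=0$ and follows from Vitali's theorem otherwise. Since $u'_{h_n}\to u_h'$ strongly,

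$$
J''(u'_{h_n},h_n)^2=J''(u_h',h)^2+\partial_g^2J\,(h_n-h)^2+o(1).
$$

It remains to note that $\|h_n-h\|^2\to1-\|h\|^2$. ∎

**Corollary 4.11.** *Let $\bar g$ be strongly stationary with a multiplier $\omega$ such that $\kappa_\omega\in L^r(X)$.*

*(i) If, for some $\epsilon>0$, $Q_\omega(h)\ge\alpha$ for all unit vectors $h$ with $j'(\bar g;h)\le\epsilon$, then $\alpha^*\ge\alpha$.*

*(ii) If (4.10) holds and $Q_\omega(h)>0$ for all critical $h\ne0$, then $\alpha^*>0$.*

*Proof.* Part (i) is Theorem 4.8(a) with $\Lambda=\{\omega\}$.

For (ii), note that $\bar g$ is B-stationary by (4.3). Suppose the hypothesis of (i) fails for all $\alpha=\epsilon=1/n$. We obtain unit vectors $h_n$ with $j'(\bar g;h_n)\le1/n$ and $Q_\omega(h_n)<1/n$. Any weak accumulation point $h$ is critical, and Lemma 4.10 gives $Q_\omega(h)+\nu(1-\|h\|^2)\le0$. This is impossible both for $h=0$ and for $h\neq0$. ∎

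**Remark 4.12.** Corollary 4.11 contains Theorems 4.6 and 4.12 of [3], the latter with some positive growth constant, as its proof provides. Those theorems assume $\bar\chi\in L^s$ with $s>2p/(p-2)$ and $s>p/(p-2)$, respectively. They also assume that the multipliers are integrable to powers exceeding

$$
\frac{sp}{sp-p-2s}>r .
$$

The sign conditions [3, (4.8g), (4.8h)] give $\mu,\theta\ge0$ in $\mathcal B$ and $(\mu+\theta)^-/\varrho\le c(|\mu|+|\theta|)$ outside $\mathcal B$. Hence $\kappa_\omega\in L^r$. Corollary 4.11 needs no assumption on $\bar\chi$, and it allows negative multipliers arbitrarily close to the yield surface. It also improves the growth constant $\alpha/4$ of [3, Thm. 4.6] to any number below $\alpha/2$.

The last result contains no pointwise sign conditions on $\mathcal B$. Put $F(h)=\mathcal B\cap\{\lambda_h'>0\}$.

**Corollary 4.13.** *Let $\bar g$ be B-stationary, and let the branch multipliers for $N=\mathcal B$ be admissible.*

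*(i) If, for some $\epsilon>0$, $Q_{\omega_F}(h)\ge\alpha$ whenever $\|h\|=1$ and $\Delta(h,F)\le\epsilon$, then $\alpha^*\ge\alpha$.*

*(ii) Suppose (4.10), and suppose that $\lambda_h'-\phi_h'>0$ in $\mathcal B$ for every critical $h\ne0$. Then*

$$
Q_{\omega_{F(h)}}(h)>0\qquad\text{for all critical }h\ne0 \tag{4.11}
$$

*is sufficient for quadratic growth. If the branch multipliers are fully admissible, it is also necessary.*

*Proof.* (i) Let $\|h\|=1$ and $\Delta(h,E)\le\epsilon$. Apply Lemma 4.3(ii) with $P=F(h)$. By (4.3) and (4.4), the resulting multiplier satisfies $(a_{\omega_F},h)\ge j'(\bar g;h)\ge0$. In $\mathcal B$, the function $\lambda_h'$ vanishes outside $P$ and $\phi_h'$ vanishes in $P$. Hence $E\cap P\subset F\subset E\cup P$ implies $\Delta(h,F)\le\Delta(h,E)$. Thus (SSC$_\alpha$) holds.

(ii) Suppose (4.11) holds, but the hypothesis of (i) fails for all $\alpha=\epsilon=1/n$. After passing to a subsequence, we obtain unit vectors $h_n\rightharpoonup h$ and sets $F_n$ with $\Delta(h_n,F_n)\to0$ and $Q_{\omega_{F_n}}(h_n)<1/n$. The limit $h$ is critical, and $h\ne0$ by Lemma 4.10. Theorem 3.2 gives

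$$
\|\lambda_h'\|_{L^2(\mathcal B\setminus F_n)}+\|\phi_h'\|_{L^2(F_n)}\to0 .
$$

Since $\lambda_h'>0$ in $F(h)$ and $\phi_h'<0$ in $\mathcal B\setminus F(h)$, it follows that $|F_n\triangle F(h)|\to0$. Lemmas 4.3(i) and 4.10 now contradict (4.11).

Conversely, let $0<\alpha<\alpha^*$, and let $h$ be a critical unit vector. Then $\Delta(h,F(h))=0$. Theorem 4.8(b) gives $\omega\in\Lambda(F(h))$ with $a_\omega=0$ and $Q_\omega(h)\ge\alpha$. The integrand in (4.3) is nonnegative and has integral zero. Hence $\mu=0$ in $F(h)$ and $\theta=0$ in $\mathcal B\setminus F(h)$, that is, $\omega=\omega_{F(h)}$. ∎

## 5. EXAMPLES

In both examples $m=1$ and $\Omega=\{1<|x|<3\}$. The inner boundary is $\Gamma_D$, the outer boundary is $\Gamma_N$, and $\nu_\Gamma$ is the outer normal. The tensor $\mathbb C$ is smooth, so the classical $L^s$ and Schauder estimates for linear elasticity apply [1]. We take $\mathbb H=k_1\mathbb I$ with $k_1\ge1$ so large that $4$ is regular, and we choose $p=r=3$.

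The first example is a minimizer covered by Theorem 4.8 to which the theorems of [3] cannot apply.

**Proposition 5.1.** *For $d=2$ there are a smooth tensor $\mathbb C$, a convex quadratic objective $J$ and a control $\bar g$ such that $\mathcal B=\Omega$, Assumption (R) holds, and (SSC$_\alpha$) holds for some $\alpha>0$, but $\bar g$ is not strongly stationary.*

*Proof. The state.* Let $e=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\sigma_0=\sqrt2$. Choose a smooth nondecreasing $\psi$ on $[1,3]$ with $\psi(1)=0$, $\psi'(1)>0$ and $\psi=1$ on $[2,3]$. Put $\bar u=\psi(|x|)\,ex$ and $\bar\varepsilon=\varepsilon(\bar u)$. Then $\bar\varepsilon:e=2\psi+|x|\psi'>0$ on $\overline\Omega$. Therefore

$$
\mathbb C^{-1}\sigma=\sigma-\tfrac12(e:\sigma)\,e+\frac{\bar\varepsilon:\sigma}{\bar\varepsilon:e}\,\bar\varepsilon
$$

is smooth, symmetric and coercive. It satisfies $\mathbb C^{-1}e=\bar\varepsilon$, and $\mathbb C=\mathbb I$ for $|x|\ge2$. The control $\bar g=e\nu_\Gamma$ has the state $\bar z=e$, $\bar\lambda=0$. So $\mathcal B=\Omega$.

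For $(h,\lambda)\in U\times L^2(\Omega)$, solve (2.1) with data $(h,\lambda e)$ and write $\tau=\sigma_{12}$. Then $e:z=2(\tau-k_1\lambda)$. In $O=\Omega\cap\{x_2>2\}$ we have $\varepsilon(u)=\sigma+\lambda e$. The linearized state (3.1) corresponds to $k_1\lambda=\tau^+$.

*An interior estimate.* Consider a linearized state. Apply $\partial_1\partial_2$ to the compatibility relation

$$
\partial_2^2\varepsilon_{11}+\partial_1^2\varepsilon_{22}=2\partial_1\partial_2\varepsilon_{12}
$$

and use $\operatorname{div}\sigma=0$. This gives, in the sense of distributions,

$$
(\partial_1^2+\partial_2^2)^2\tau+\frac2{k_1}\partial_1^2\partial_2^2\tau^+=0\qquad\text{in }O .
$$

Fix a disc $O_0\Subset O$ and cut-off functions $\eta_0,\eta\in C_c^\infty(O;[0,1])$ with $\eta_0=1$ on $O_0$ and $\eta=1$ on $\operatorname{supp}\eta_0$. By Leibniz' rule, $\tau_0=\eta_0^{12}\tau$ satisfies

$$
\big(1+(\partial_1^2+\partial_2^2)^2\big)\tau_0+\frac2{k_1}\partial_1^2\partial_2^2\tau_0^+=\sum_{|\iota|\le3}\partial^\iota f_\iota\quad\text{in }\mathbb R^2,\qquad|f_\iota|\le c\,\eta_0^8|\tau| .
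$$

Inverting the first operator gives $\tau_0+S\tau_0^+=f_*$ with $\|f_*\|_{H^1}\le c\|\eta_0^8\tau\|_2$. Here $S$ is a Fourier multiplier with symbol bounded by $1/(2k_1)\le1/2$. Taking difference quotients yields $\|\tau_0\|_{H^1}\le c\|\eta_0^8\tau\|_2$.

Hölder's inequality gives $\|\eta_0^8\tau\|_2\le\|\tau_0\|_4^{2/3}\|\eta\tau\|_1^{1/3}$. Since $H^1(\mathbb R^2)\subset L^4$, we conclude that $\|\tau_0\|_{H^1}\le c_0\|\eta\tau\|_1$. Hence

$$
\Big|\int f\tau^+dx\Big|\le c_0\|f\|_{H^{-1}(\mathbb R^2)}\int\eta|\tau|\,dx\qquad\forall f\in C_c^\infty(O_0). \tag{5.1}
$$

*The objective.* For $f\in C_c^\infty(O_0)$ define $v=(v_1,0)$ by

$$
v_1(x)=\int_{-\infty}^{x_2}\big((2k_1+1)\eta+k_1f\big)(x_1,t)\,dt .
$$

This field is smooth and vanishes for $x_2\le2$. Set

$$
\ell(u,g)=(\varepsilon(u),\varepsilon(v))-(g,v)-\int\eta\,\varepsilon_{12}(u)\,dx,\qquad J(u,g)=\ell(u,g)+\frac\nu2\|g-\bar g\|^2 .
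$$

Testing (2.1) with $v$ shows, for all data $(h,\lambda e)$, that

$$
\ell(u,h)=\int\big(\eta\,(2k_1\lambda-\tau)+k_1f\lambda\big)\,dx. \tag{5.2}
$$

In particular, $j'(\bar g;h)=\int(\eta|\tau|+f\tau^+)\,dx$. By (5.1), $\bar g$ is B-stationary whenever $c_0\|f\|_{H^{-1}}\le1$.

*Failure of strong stationarity.* By (4.2), strong stationarity would imply $\ell(u,h)\ge0$ whenever $\lambda\ge0$ and $e:z\le0$.

Fix a Hölder continuous $\lambda\ge0$ with compact support in $O_0$ and $\lambda\notin H^1$. The stress for the data $(0,\lambda e)$ is bounded, by the Schauder estimates. The load $h=-t\bar g$ adds the stress $-te$. So we can fix $t$ such that $e:z\le0$.

Since $\lambda\notin H^1$, the functional $f\mapsto\int f\lambda$ is unbounded on $C_c^\infty(O_0)$ with respect to the $H^{-1}$ norm. We can therefore choose $f$ with $c_0\|f\|_{H^{-1}}\le1$ such that (5.2) is negative. Then $\bar g$ is B-stationary but not strongly stationary.

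*The second-order condition.* Assumption (R) holds and $X\setminus\mathcal B=\emptyset$. By Lemma 4.5, the branch multipliers are fully admissible. They do not depend on $\nu$, so $Q_{\omega_F}(h)\ge(\nu-c)\|h\|^2$ with $c$ independent of $\nu$ and $F$. For $\nu>c$, the proof of Corollary 4.13(i) gives (SSC$_{\nu-c}$). ∎

The second example shows that the exponent $r$ cannot be lowered when $d=p=3$.

**Proposition 5.2.** *Let $d=3$ and $\mathbb C=\mathbb I$. There is a convex quadratic objective such that $\bar g=0$ is strongly stationary, with $\mu=\theta=0$, $Q_\omega(h)=\|h\|^2$ and $y\in L^\beta$ for all $\beta<3$, but is not a local minimizer.*

*Proof.* For $v$ in the Fréchet space $\mathcal V=\bigcap_{2\le\beta<3}W_D^{1,\beta}$, let

$$
J(u,g)=(\varepsilon(u),\varepsilon(v))-(g,v)+\tfrac12\|g\|^2 .
$$

By (2.1), $j(g)=(\varepsilon(v),q(g))+\frac12\|g\|^2$. At $\bar g=0$ we have $\mathcal I=\Omega$, and $\omega=(\varepsilon(v)^D,0)$ is a multiplier with $a_\omega=0$ and the stated properties.

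Suppose that $0$ is a local minimizer for every $v\in\mathcal V$. Since $q(-g)=-q(g)$, we then have

$$
|(\varepsilon(v),q(g))|\le\tfrac12\|g\|^2\qquad\text{for all sufficiently small }g, \tag{5.3}
$$

where the smallness may depend on $v$. Put

$$
x_n=(3+1/n,0,0),\qquad w_n=8\sigma_0n^{-3}\,\nabla|x-x_n|^{-1},\qquad g_n=\varepsilon(w_n)\nu_\Gamma .
$$

The field $\varepsilon(w_n)$ is trace-free and divergence-free in $\Omega$, with norm $8\sqrt6\,\sigma_0n^{-3}|x-x_n|^{-3}$. Direct integration gives

$$
\|g_n\|^2\le cn^{-2},\qquad\|w_n\|_{W^{1,\beta}}\le cn^{-3/\beta}\quad(2\le\beta<3).
$$

The elastic displacement $v_n=\mathcal Eg_n$ differs from $w_n$ only by the correction of the Dirichlet values, which is $O(n^{-3})$ in $W^{1,3}$.

Let $(z_n,q_n)$ be the state of $g_n$, so that $\mathcal Mq_n=\varepsilon(v_n)^D-z_n$ and $|z_n|\le\sigma_0$. On $\Omega\cap\{|x-x_n|<2/n\}$, a set of measure at least $cn^{-3}$, we have $|\varepsilon(w_n)|\ge2\sigma_0$. Hence $\|\mathcal Mq_n\|_2\ge cn^{-3/2}$ for large $n$, and

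$$
(\varepsilon(v_n),q_n)=(z_n,q_n)+(\mathcal Mq_n,q_n)\ge cn^{-3}.
$$

By (5.3), the functionals $v\mapsto n^2(\varepsilon(v),q_n)$ are pointwise bounded on $\mathcal V$. By the Banach–Steinhaus theorem, they are uniformly bounded with respect to the $W^{1,\beta}$ norm for some $\beta<3$. Inserting $v_n$ gives $n^{-1}\le cn^{-3/\beta}$, which is false for large $n$. ∎

## APPENDIX A. AUXILIARY RESULTS

**Lemma A.1.** *Let $\mathcal K$ be a family of nonnegative functions on $X$ such that $\{\kappa^r:\kappa\in\mathcal K\}$ is uniformly integrable. If $(f_n)$ is bounded in $L^{p/2}(X)$ and tends to zero in measure, then*

$$
\sup_{\kappa\in\mathcal K}\int_X\kappa|f_n|\,dx\to0 .
$$

*Proof.* For $\epsilon>0$ let $M_n=\{|f_n|>\epsilon\}$. Since $1/r+2/p=1$,

$$
\int_X\kappa|f_n|\,dx\le\epsilon\|\kappa\|_1+\|\kappa\|_{L^r(M_n)}\|f_n\|_{p/2}.
$$

Because $|M_n|\to0$, the last term tends to zero uniformly in $\kappa$. The family $\mathcal K$ is bounded in $L^1$, and $\epsilon$ is arbitrary. ∎
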